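# Estimation of Both Delay and Trend for Autonomous SDEs Driven by Fractional Brownian Motion with Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** One path of $dX_t=S(X_{t-\tau})dt+\epsilon\,dW^H_t$ is observed on a fixed interval, together with its initial function, and $\epsilon\to0$. Neither $S$ nor $\tau$ is known. Let $H\ge1/2$, and let $S$ and the derivative of the initial function be Hölder of order $\beta\le1$. We consider compact classes on which the noiseless trajectory determines $\tau$ and turns back, within one delay, through levels where $S$ is not constant. On such classes $\tau$ can be estimated at the parametric rate $\epsilon$ if $\beta>(2-2H)/(3-2H)$. Below this threshold it can be estimated at the rate $\epsilon^{2\beta/(\beta+2(1-H)(1-\beta))}$, up to a logarithm. Both exponents are optimal on an explicit class with non-constant initial functions. On that class, ignorance of the delay worsens the exponent for pointwise estimation of $S$ exactly when $\beta<H$. For a constant initial function, any $H\in(0,1)$ and $\beta>\max(1/2,1-H)$, we also find the exact local minimax risk for $\tau$ at smooth nondegenerate trends, and we attain it.

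**Keywords and phrases:** Estimation of delay; Estimation of trend; Minimax rate; Semiparametric efficiency; Stochastic differential equation with delay; Fractional Brownian motion.

**AMS Subject classification (2020):** Primary 62M09, Secondary 62G20, 60G22.

## 1 Introduction

Kutoyants (2019) studied kernel estimation of the trend of a delay equation perturbed by a small Wiener process. Prakasa Rao (2021) took up this question for
$$dX_t=S(t,X_{t-\tau})\,dt+\epsilon\,dW^H_t,$$
where $W^H$ is a fractional Brownian motion with Hurst index $H$. He assumes that $S$ is positive, and his estimator uses the value of $\tau$. When $\tau$ is unknown, he estimates only the function $t\mapsto S(t,x_{t-\tau})$, where $x$ is the noiseless solution.

Work on the delay makes the opposite assumption. For $H=1/2$ and a known smooth trend, $\tau$ can be estimated efficiently at the rate $\epsilon$; see Kutoyants (1994, 2005, 2021). Nemoto and Shimizu (2024) treat parametric coefficients under discrete sampling. Boussard et al. (2026) identify a nonparametric drift when the possible lags are known.

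We study the problem in which both objects are unknown. A trend with arbitrary time dependence can reproduce a given noiseless trajectory with any delay, so we consider the autonomous equation
$$dX_t=S(X_{t-\tau})\,dt+\epsilon\,dW^H_t,\qquad X_t=\varphi(t)\ \text{ for }t\le0 .$$
Let $S$ and $\varphi'$ be Hölder of order $\beta\in(0,1]$, and put
$$\beta_H=\frac{2-2H}{3-2H},\qquad \gamma_0=\frac{2\beta}{\beta+2(1-H)(1-\beta)},\qquad\gamma=\min(1,\gamma_0).\tag{1.1}$$
Then $\gamma_0>1$ if and only if $\beta>\beta_H$. Our results are as follows.

1. Let $H\ge1/2$. Consider a compact class on which $x$ determines $\tau$ and has a *fold*, that is, a quick return through levels where $S$ is not constant. The delay can be estimated at the rate $\epsilon$ if $\beta>\beta_H$, and at the rate $\epsilon^\gamma$ up to a logarithm if $\beta<\beta_H$ (Theorem 3.1).
2. The exponent $\gamma$ is optimal on an explicit class of this kind, whose fold lies in the initial function (Theorem 3.2). For Brownian noise, the threshold is $\beta=1/2$ and the exponent below it is $2\beta$.
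3. In the same sense, the optimal exponent for estimating $S$ at a crossed level is $\beta/(\beta+1-H)$ if $\beta\ge H$, as it is for a known delay. If $\beta<H$, it drops to $\beta\gamma$ (Theorem 3.3).
4. Let $\varphi$ be constant, $0<H<1$ and $\beta>\max(1/2,1-H)$. At a smooth nondegenerate $S$ we find the exact local minimax risk for $\tau$. It is finite on the scale $\epsilon^2$ if and only if $x$ revisits, by time $T-\tau$, a level where $S'\neq0$. One estimator attains it at all identifiable such points (Theorem 3.4).

The starting observation is known in physics. Bünner et al. (1996) recover a delay by searching for the lag at which the velocity is a function of the present and lagged states. They give no rates of convergence.

The closest statistical work we know concerns the centre of an unknown symmetric signal in white noise (Dalalyan et al. (2006), Castillo and Cator (2011)). There the symmetry is a reflection, and irregular signals can give faster rates. Here the symmetry exchanges the two times at which the path crosses a level, and its derivative is only Hölder continuous. A wrong lag produces a map whose many iterates may have unbounded distortion, as in the examples of Denjoy (1932). This is the source of the exponent $\gamma_0$.

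## 2 Preliminaries

Fix $0<\tau_-<\tau_+<T$ and write $W=W^H$. The numbers $\epsilon$ and $H$ are known. We observe
$$X_t=\varphi(t),\quad -\tau_+\le t\le0,\qquad X_t=\varphi(0)+\int_0^tS(X_{s-\tau})\,ds+\epsilon W_t,\quad0\le t\le T.\tag{2.1}$$
For continuous $S$, this equation is solved uniquely on successive intervals of length $\tau$.

Let $\|f\|_\beta$ be the sum of the supremum norm and the $\beta$-Hölder seminorm. The parameter space $\Sigma=\Sigma(\beta,L)$ consists of the triples $p=(\varphi,S,\tau)$ with
$$\|\varphi\|_\infty+\|\varphi'\|_\beta\le L,\qquad\|S\|_\beta\le L,\qquad\tau\in[\tau_-,\tau_+].$$
It is compact under locally uniform convergence, and $\Sigma(\beta,L)\subset\Sigma(\beta',3L)$ for $\beta'<\beta$. The solution $x=x^p$ for $\epsilon=0$ depends continuously on $p$. For $p_0=(\varphi_0,S_0,\tau_0)$, write $x^0=x^{p_0}$ and
$$U_\eta(p_0)=\{p\in\Sigma:\ \|x^p-x^0\|_\infty\le\eta,\ |\tau-\tau_0|\le\eta\}.$$
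The velocities $\dot x$ are uniformly Hölder on each side of $0$, and $S(x_t)=\dot x_{t+\tau}$. Hence, as $\eta\to0$,
$$\dot x\to\dot x^0,\qquad S\circ x\to S_0\circ x^0,\tag{2.2}$$
uniformly in $p\in U_\eta(p_0)$ and on compact subsets of $(-\tau_0,T-\tau_0)$.

A **passage** of $p$ is a compact interval $I\subset(-\tau,T-\tau)\setminus\{0\}$ on which $\dot x\ne0$. We write $\operatorname{sgn}I$ for the sign of $\dot x$ on $I$. A **fold** is a pair of passages $I_1,I_2$, with signs $+$ and $-$, such that $\operatorname{diam}(I_1\cup I_2)<\tau$ and $S$ is not constant on $x(I_1)\cap x(I_2)$. For example, a strictly monotone $S$ gives a fold near any isolated zero of $\dot x$ in $(0,T-\tau)$ at which $\dot x$ changes sign.

A point $p_0$ of a closed set $\mathcal K\subset\Sigma$ is **identifiable in** $\mathcal K$ if every $p\in\mathcal K$ with $x^p=x^0$ has $\tau=\tau_0$. By compactness, for each $\eta>0$ there is then an $r>0$ with
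$$\{p\in\mathcal K:\|x^p-x^0\|_\infty\le r\}\subset U_\eta(p_0).\tag{2.3}$$

We use the following known facts.

**(a)** If $\mu+\mu'>1$, then $|\int f\,dg|\le C\|f\|_\mu\|g\|_{\mu'}$ on bounded intervals (Young (1936)). For $H'<H$, the norm $\|W\|_{H'}$ has moments of all orders.

**(b)** Put $|\psi|_H^2=\operatorname{Var}\int\psi\,dW$, which is invariant under translation of $\psi$. For functions supported in a fixed interval, $|\cdot|_H$ is equivalent to the norm of the $L^2$ Sobolev space $\mathcal W^{1/2-H}$ (Jolis (2007)). Let $\mathcal H$ be the dual space on $(0,T)$, with norm
$$\|f\|_{\mathcal H}=\sup\Big\{\int f\psi:\ \psi\in C_c^\infty(0,T),\ |\psi|_H\le1\Big\}.$$
This is the Cameron–Martin norm of $\int_0^\cdot f$, and $\mathcal H=\mathcal W^{H-1/2}(0,T)$ with equivalent norms.

Since $|H-1/2|<1/2$, indicators of intervals are uniformly bounded multipliers on $\mathcal H$ (Strichartz (1967)). Hence so are functions with uniformly bounded supremum and variation. Smooth functions vanishing near a given finite set are dense in $\mathcal H$.

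**(c)** There are a Brownian motion $B$, generating the same filtration as $W$, and a causal isometry $\mathcal T:\mathcal H\to L^2[0,T]$, such that adding $\int_0^\cdot f$ to $W$ adds $\int_0^\cdot\mathcal Tf$ to $B$ (Decreusefond and Üstünel (1999)). Suppose that the drift in (2.1) is changed by $\epsilon\Delta$, where $\Delta$ is a non-anticipating functional of $X$ that lies in $\mathcal H$ almost surely under both laws. By Theorem 7.7 of Liptser and Shiryaev (2001), the laws are equivalent, with log-likelihood ratio $\int\mathcal T\Delta\,dB-\frac12\|\Delta\|^2_{\mathcal H}$.

Throughout, $G$ is a smooth even probability density supported in $[-1,1]$, with $G(0)>0$, and $G_w=w^{-1}G(\cdot/w)$. We put $\bar\epsilon=\epsilon\sqrt{\log(1/\epsilon)}$ and take $\epsilon$ small. The constants $c,C$ do not depend on $\epsilon$ or on $p$ within the class considered. Estimators may depend on that class.

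## 3 Main Results

The first three theorems use the following conditions on a class $\mathcal K\subset\Sigma(\beta,L)$.

$(C_1)$ The class $\mathcal K$ is closed, and each of its points is identifiable in $\mathcal K$.

$(C_2)$ Each point of $\mathcal K$ has a fold.

$(C_3)$ The Hurst index satisfies $1/2\le H<1$.

We first smooth the path on the scale at which noise and drift are comparable. For a constant $M\ge1$, let
$$h=(M\bar\epsilon)^{1/(1-H)},\qquad Y_t=\frac1h\int_{t-h}^tX_s\,ds,\qquad N_t=\frac\epsilon h\int_{t-h}^tW_s\,ds,$$
where $X$ and $W$ are extended to the left as constants. Put $v_t=\varphi'(t)$ for $t<0$ and $v_t=S(Y_{t-\tau})$ for $t>0$.

**Lemma 3.1:** Let $0<H<1$. There are numbers $\omega_\epsilon\to0$ and events $\Gamma_\epsilon$, with $P(\Gamma_\epsilon^c)\le\epsilon^3$, on which the following hold for all $p\in\Sigma$. The constant $C$ does not depend on $M$.

(i) $\|X-x\|_\infty+\|v-\dot x\|_\infty\le\omega_\epsilon$, $\ \|Y-X\|_\infty\le Ch$ and $|\dot Y|\le C$.

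(ii) $\|v\|_\beta\le C$ on each side of $0$, and $\dot Y=v+\dot N+O(h^\beta)$ at distance more than $h$ from $-\tau_+$ and $0$.

(iii) $|\dot N|\le C/M$, $\ |N_t-N_s|\le C\bar\epsilon|t-s|^H$, and $\|N\|_{H'}\le\epsilon\|W\|_{H'}$ for $H'<H$.

**Proof:** Let $\Gamma_\epsilon$ be the event
$$\epsilon|W_t-W_s|\le C\bar\epsilon\,\max\big(|t-s|,\epsilon^{1/(1-H)}\big)^H\quad\text{for all }s,t\in[0,T].\tag{3.1}$$
For large $C$, Dudley's entropy bound and Gaussian concentration give the stated probability. Since $\bar\epsilon h^{H-1}=1/M$, we obtain (iii) and
$$|X_t-X_s|\le C\max(|t-s|,h).\tag{3.2}$$
The bounds on $Y$ follow. So does (ii), because $\dot Y_t=(X_t-X_{t-h})/h$.

Finally, let $e_k=\sup_{t\le k\tau}|X_t-x_t|$. Then $e_0=0$ and $e_{k+1}\le LTe_k^\beta+C\bar\epsilon$. At most $\lceil T/\tau_-\rceil$ steps complete the proof of (i). ∎

We now construct an estimator for $\beta<1/2$, near a point $p_0$ with a fold $I_1,I_2$. Choose $y_-<y_+$ in the interior of $x^0(I_1)\cap x^0(I_2)$ with
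$$4\kappa:=|S_0(y_+)-S_0(y_-)|>0.$$
Fix $M$ large and $c_0>0$ small. For small $\eta$ and $p\in U_\eta(p_0)$, Lemma 3.1 and (2.2) show that, on $\Gamma_\epsilon$,
$$c_0\le(\operatorname{sgn}I_i)\dot Y\le1/c_0\quad\text{and}\quad|Y-x^0|\le2\eta\qquad\text{on }I_i,\ i=1,2.\tag{3.3}$$
If the observable condition (3.3) fails, set $\hat\tau=\tau_0$. Otherwise let $t_i$ be the inverse of $Y$ on $I_i$.

Let $\theta$ and $\delta$ range over the grid $h\mathbb Z$, with $|\theta-\tau_0|\le2\eta$ and $0<|\delta|\le4\eta$. Here $\theta$ is a trial delay and $\delta$ is its suspected error. For a small constant $c_1\le1$, put
$$w=c_1|\delta|^{(1-\beta)/\beta}\le|\delta| .$$
Each passage gives a kernel estimator of $S(y)$:
$$\hat S_i(y,\theta)=\int k_{i,y}(t-\theta)\,dX_t,\qquad k_{i,y}(t)=\frac{1_{I_i}(t)\,G_w(Y_t-y)}{\int_{I_i}G_w(Y_s-y)\,ds}.$$

If $\theta$ is wrong by $\delta$, then $\hat S_i(y,\theta)$ estimates $S$ at the displaced level $Q_i(y)=Y_{t_i(y)+\delta}$. The maps $Q_1,Q_2$ are increasing. They move points in opposite directions, by amounts comparable to $|\delta|$. Start from $y_0=y_-$ if $\delta>0$ and from $y_0=y_+$ if $\delta<0$, and define levels by
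$$Q_2(y_{k+1})=Q_1(y_k).\tag{3.4}$$
Then $(y_{k+1}-y_k)/\delta\in[c,C]$. Let $y_n$ be the last of these levels in $[y_-,y_+]$, so that $n\le C/|\delta|$. Define
$$D(\theta,\delta)=\sum_{k=0}^n\big[\hat S_1(y_k,\theta)-\hat S_2(y_k,\theta)\big],\qquad\rho(\theta)=\max\{|\delta|:|D(\theta,\delta)|>\kappa\},$$
with $\max\emptyset=0$. The estimator is
$$\hat\tau=\text{the smallest minimizer of }\rho.\tag{3.5}$$
This way of turning tests into an estimator follows Birgé (2006).

The usual bias bound $O(w^\beta)$ is too weak to be summed over $1/|\delta|$ levels. The next lemma gains a factor $|\delta|^\beta$ by comparing with $S_w=G_w*S$.

**Lemma 3.2:** Let $\beta<1/2\le H$ and $p\in U_\eta(p_0)$, and suppose that
$$M\bar\epsilon\,w^{H-1}\le|\delta|^{1/2}.\tag{3.6}$$
Then $h\le w|\delta|$. Moreover, on $\Gamma_\epsilon$, for $y\in[y_-,y_+]$ and $d\in\{0,\delta\}$,
$$\Big|\int k_{i,y}(t)S(Y_{t+d})\,dt-S_w(Y_{t_i(y)+d})\Big|\le C(w|\delta|)^\beta=Cc_1^\beta|\delta|,$$
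where $C$ does not depend on $c_1$ or $\delta$.

**Proof:** Condition (3.6) says that $(h/w)^{1-H}\le|\delta|^{1/2}$. Since $1-H\le1/2$, this gives $h\le w|\delta|$.

Put $t_0=t_i(y)$, $y'=Y_{t_0+d}$ and $v_0=v_{t_0}$. Only the times $|t-t_0|\le Cw$ matter. For these, Lemma 3.1 and (3.6) show that both $Y_t-y$ and $Y_{t+d}-y'$ equal $v_0(t-t_0)+O(w|\delta|^\beta)$. Therefore
$$k_{i,y}(t)=|v_0|\,G_w(Y_{t+d}-y')+O(|\delta|^\beta/w).$$
Let $g(u)=G_w(u-y')(S(u)-S(y'))$. It is bounded by $Cw^{\beta-1}$, and its $\beta$-Hölder seminorm is at most $C/w$. Since $k_{i,y}$ has integral one,
$$\int k_{i,y}(t)S(Y_{t+d})\,dt-S(y')=|v_0|\int_{I_i}g(Y_t)\,dt+O((w|\delta|)^\beta).$$
On the support of the last integrand, $v_0=\dot Y-\dot N+O(|\delta|^\beta)$. By a change of variable, the term with $\dot Y$ contributes exactly $\int g=S_w(y')-S(y')$. The term $O(|\delta|^\beta)$ contributes $O((w|\delta|)^\beta)$.

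It remains to bound $\int_{I_i}g(Y)\dot N\,dt$. Take an interval of length $Cw$ containing the support, and divide it into $2^j$ equal cells. Let $u_j$ be the step function that agrees with $g(Y)$ at the left end of each cell. Then $u_0=0$, $u_j\to g(Y)$ uniformly, and $|u_j-u_{j-1}|\le Cw^{\beta-1}2^{-j\beta}$. The absolute increments of $N$ over the cells have sum at most
$$Cw\min\{1,\bar\epsilon(w2^{-j})^{H-1}\}\le Cw\min\{1,(2^j|\delta|)^{1/2}\}.$$
Since $0<\beta<1/2$, it follows that
$$\Big|\int_{I_i}g(Y)\dot N\,dt\Big|\le Cw^\beta\sum_{j\ge1}2^{-j\beta}\min\{1,(2^j|\delta|)^{1/2}\}\le C(w|\delta|)^\beta.\qquad∎$$

For smoother trends a single estimating equation suffices. An **instrument** of $p_0$ is a function
$$\psi(t)=\psi^0(t)+\sum_{j=1}^m1_{I_j}(t)\,g_j(x^0_t)\,\dot x^0_t,\qquad\text{where}\quad\sum_{j=1}^m(\operatorname{sgn}I_j)\,g_j=0.\tag{3.7}$$
Here the $I_j$ are passages, and $g_j$ is smooth with compact support in the interior of $x^0(I_j)$. If $\varphi_0$ is constant, $\psi^0$ may be any function in $C_c^\infty(-\tau_0,0)$ with integral zero. Otherwise $\psi^0=0$.

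The instruments form a linear space, and $\int\psi(t)u(x^0_t)\,dt=0$ for every continuous $u$. For $\beta>1/2$, define the Young integral
$$J(\psi)=\int\psi\,d(S_0\circ x^0).$$

**Lemma 3.3:** Let $0<H<1$ and $\beta>\max(1/2,1-H)$. Let $\psi$ be an instrument of $p_0$ with $J=J(\psi)\ne0$. There is an estimator with
$$\lim_{\eta\to0}\limsup_{\epsilon\to0}\sup_{p\in U_\eta(p_0)}\epsilon^{-2}E_p(\hat\tau-\tau)^2=|\psi|_H^2/J^2 .$$
If $\psi^0\neq0$, the supremum is restricted to constant initial functions.

**Proof:** Choose $\mu$ with $\max(1/2,1-H)<\mu<\beta$, and choose $H'\in(1-\mu,H)$. Put $b=\epsilon^{1/(2\mu)}$ and $\Xi=1+\|W\|_{H'}$. Then $h^\beta=o(\epsilon)$ and $b^{\beta+\mu}=o(\epsilon)$.

Let $\psi^Y$ be given by (3.7) with $Y$ in place of $x^0$. Define
$$\hat\psi=G_b*\psi^Y,\qquad A(\theta)=\int\hat\psi(t-\theta)\,dX_t .$$
Let $\hat\tau$ be the smallest minimizer of $|A|$ on $[\tau_0-\eta_0,\tau_0+\eta_0]$, for a small fixed $\eta_0$.

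We work on $\Gamma_\epsilon$. Below, $o(1)$ denotes a non-random bound, uniform in $p$, that vanishes as $\epsilon\to0$ and then $\eta\to0$. Let $f=S\circ Y$. A change of variable gives the exact identity $\int\psi^Yf\,dt=0$. By Lemma 3.1,
$$\psi^Y=q+r\dot N+O(h^\beta),\qquad r=\sum_j1_{I_j}g_j(Y),\quad q=\psi^0+rv .$$
The function $r$ is Lipschitz, and $\|q\|_\beta+\|f\|_\beta\le C$. By (2.2) and interpolation, $q-\psi$ and $f-S_0\circ x^0$ are $o(1)$ in $\|\cdot\|_\mu$ on the relevant interval. Hence $\int q\,df=J+o(1)$.

Using the exact identity, the drift part of $A(\tau+d)$ equals
$$\int(q+r\dot N)(t)\,\big[(G_b*f)(t+d)-f(t)\big]\,dt+O(h^\beta).\tag{3.8}$$
Let $q^u(t)=u^{-1}\int_{t-u}^tq$. Then $\|q^u-q\|_{1-\mu}\le C|u|^{\beta+\mu-1}$, so by (a),
$$\int q(t)[f(t+u)-f(t)]\,dt=u\int q^u\,df=u\int q\,df+O(|u|^{\beta+\mu}).$$
Since $G$ is even, the term with $q$ in (3.8) is $d(J+o(1))+O(|d|^{\beta+\mu})+o(\epsilon)$. Also $\|(G_b*f)(\cdot+d)-f\|_\mu\le C(|d|+b)^{\beta-\mu}$. By (a), the term with $r\dot N$ is therefore $O(\epsilon\Xi(|d|+b)^{\beta-\mu})$.

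For the noise part, integration by parts and Lemma 3.1(iii) give
$$\|G_b*(r\dot N)\|_\mu\le C\bar\epsilon\,b^{H-1-\mu}\to0.$$
Also $h^\beta b^{-\mu}\to0$, so $\|\hat\psi-\psi\|_\mu=o(1)$. Put $Z=-J^{-1}\int\psi(t-\tau_0)\,dW_t$, and note that $|Z|\le C\Xi$. Applying (a) once more, we obtain, for some $\nu>0$,
$$A(\tau+d)=J(d-\epsilon Z)+O\big((|d|+\epsilon\Xi)(|d|^\nu+o(1))\big).\tag{3.9}$$

If $\eta_0$ is small, the inequality $|A(\hat\tau)|\le|A(\tau)|$ and (3.9) give $|\hat\tau-\tau|\le C\epsilon\Xi$. On $\{\Xi\le\epsilon^{-1/2}\}$ we may also compare with $A(\tau+\epsilon Z)$, which gives $|\hat\tau-\tau-\epsilon Z|\le\epsilon\Xi\,o(1)$. The discarded events have probability $O(\epsilon^3)$, and $EZ^2=|\psi|_H^2/J^2$. ∎

**Theorem 3.1:** Under $(C_1)$–$(C_3)$ there is an estimator such that
$$\sup_{p\in\mathcal K}E_p(\hat\tau-\tau)^2\le\begin{cases}C\epsilon^2,&\beta>\beta_H,\\[2pt] C\big(\epsilon^2\log(1/\epsilon)\big)^{\gamma},&\beta\le\beta_H,\ \beta<1/2.\end{cases}$$
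In the remaining case $\beta=H=1/2$, the bound $C_\nu\epsilon^{2-\nu}$ is attainable for every $\nu>0$. If $p_0$ has a fold, then $U_\eta(p_0)$ satisfies $(C_1)$ and $(C_2)$ for all small $\eta$.

**Proof:** We first prove the bounds on $U_\eta(p_0)$, where $p_0$ has a fold. In Steps 1–3 we assume $\beta<1/2$ and use the estimator (3.5).

*Step 1: the drift part of $D$.* Let $\tau'$ be a grid point nearest to $\tau$, and assume (3.6). If $\theta=\tau'+d$, then
$$S(X_{t+\theta-\tau})=S(Y_{t+d})+O(h^\beta).$$
We apply Lemma 3.2 to each term of $D$. The errors add up to at most $Cc_1^\beta$. Fix $c_1$ so that this is at most $\kappa/2$.

For $\theta=\tau'$, the main terms cancel. For $\theta=\tau'+\delta$, they telescope by (3.4):
$$\sum_{k=0}^n\big[S_w(Q_1y_k)-S_w(Q_2y_k)\big]=S_w(Q_1y_n)-S_w(Q_2y_0).$$
The two arguments on the right are within $C\eta$ of the two ends of $[y_-,y_+]$. By (2.2), the sum has absolute value at least $3\kappa$ when $\eta$ is small.

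Suppose that, for all $|\delta|\ge\delta^*$ and all $\theta$, condition (3.6) holds and the noise part of $D(\theta,\delta)$ is at most $\kappa/2$ in absolute value. Then $\rho(\tau')<\delta^*$, while $\rho(\theta)\ge\delta^*$ whenever $|\theta-\tau'|\ge\delta^*$. Thus
$$|\hat\tau-\tau|\le\delta^*+h.\tag{3.10}$$
Note that $h\le\epsilon$. Since $|\delta|^{1/2}w^{1-H}=c_1^{1-H}|\delta|^{1/\gamma_0}$, condition (3.6) holds as soon as $|\delta|\ge C\bar\epsilon^{\gamma_0}$.

*Step 2: the noise part of $D$.* It equals
$$\frac\epsilon{|\delta|}\int\psi_\delta(t-\theta)\,dW_t,\qquad\psi_\delta=|\delta|\sum_{k=0}^n(k_{1,y_k}-k_{2,y_k}).$$
Each weight $k_{i,y}$ is at most $C/w$ and is supported on an interval of length $Cw$. Hence $|k_{i,y}|_H^2\le Cw^{2H-2}$. Two weights on one passage whose indices differ by $j>C$ have supports at distance at least $cj|\delta|$. Their inner product for $|\cdot|_H$ is at most $C(j|\delta|)^{2H-2}$ if $H>1/2$, and is zero if $H=1/2$. Summing gives
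$$\|\psi_\delta\|_{L^1}\le C,\qquad|\psi_\delta|_H^2\le C\big(1+|\delta|w^{2H-2}\big).\tag{3.11}$$

The weights are random, but they depend only on the path up to $t^*=\max(I_1\cup I_2)$. Because $\operatorname{diam}(I_1\cup I_2)<\tau_0$, they are integrated against $dW_t$ only at times $t\ge t^*+c$.

Use the moving-average representation of Mandelbrot and Van Ness (1968), with a two-sided Brownian motion $B^\circ$ and its filtration $(\mathcal F_t)$. For $t\ge t^*+c$ it gives
$$dW_t=m_t\,dt+d\tilde W_t,\qquad m_t=c_H\big(H-\tfrac12\big)\int_{-\infty}^{t^*}(t-s)^{H-3/2}\,dB^\circ_s .$$
The process $m$ is smooth and Gaussian on this range, so $\|m\|_\infty$ has all moments. The process $\tilde W$ is independent of $\mathcal F_{t^*}$. For $\mathcal F_{t^*}$-measurable $\psi$, the integral $\int\psi\,d\tilde W$ is conditionally centred Gaussian with variance at most $|\psi|_H^2$.

There are at most $Ch^{-2}$ pairs $(\theta,\delta)$. Assign to each pair an $\mathcal F_{t^*}$-measurable $\psi$ supported in $I_1\cup I_2$. A union bound shows that, outside an event of probability $\epsilon^3$, all pairs satisfy
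$$\Big|\int\psi(t-\theta)\,dW_t\Big|\le\|m\|_\infty\|\psi\|_{L^1}+C\sqrt{\log(1/\epsilon)}\,|\psi|_H .\tag{3.12}$$
By (3.11), the noise part of $D$ is then at most
$$C\big(\epsilon\|m\|_\infty|\delta|^{-1}+\bar\epsilon|\delta|^{-1}+\bar\epsilon|\delta|^{-1/\gamma_0}\big).$$
So (3.10) holds with $\delta^*=C(\bar\epsilon^\gamma+\epsilon\|m\|_\infty)$. This proves the second bound on $U_\eta(p_0)$.

*Step 3: removing the logarithm when $\beta_H<\beta<1/2$.* Here $H>1/2$, $\beta>1-H$ and $\gamma_0>1$. In particular (3.6) holds for $|\delta|\ge\epsilon$, and we consider only such $\delta$. Put
$$V(y)=v_{t_1(y)}-v_{t_2(y)},\qquad\psi_*(t)=\frac{v_t}{V(Y_t)}\,1\{t\in I_1\cup I_2,\ Y_t\in[y_-,y_+]\}.$$
The function $\psi_*$ is $\mathcal F_{t^*}$-measurable and does not depend on $\delta$. On $\Gamma_\epsilon$ it has bounded $\beta$-Hölder norm on each of the two intervals of its support. Fix $H'\in(1-\beta,H)$. By (a), its integral against $dW_{t+\theta}$ is at most $C\|W\|_{H'}$, uniformly in $\theta$.

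By Lemma 3.1 and (3.6), the increment of $Y$ over a subinterval of $I_i$ of length $O(|\delta|)$ is $\int v\,dt+O(|\delta|^{1+\beta})$. Hence (3.4) gives
$$y_{k+1}-y_k=\delta V(y_k)+O(|\delta|^{1+\beta}).$$
The integral of $|\psi_*|$ between $t_i(y_k)$ and $t_i(y_{k+1})$ is therefore $|\delta|+O(|\delta|^{1+\beta})$. It follows that the primitive of $\psi_\delta-\psi_*$ is uniformly $O(|\delta|^\beta)$, so that $\|\psi_\delta-\psi_*\|_{\mathcal W^{-1}}\le C|\delta|^\beta$.

Choose $H_1\in(1/2,H)$ with $\beta>\beta_{H_1}$. The computation (3.11), with $H_1$ in place of $H$, gives $|\psi_\delta-\psi_*|_{H_1}\le C$. Interpolation between $\mathcal W^{-1}$ and $\mathcal W^{1/2-H_1}$ now yields $|\psi_\delta-\psi_*|_H\le C|\delta|^\nu$ for some $\nu\in(0,1)$.

Apply (3.12) to $\psi_\delta-\psi_*$. The noise part of $D$ is at most
$$C\epsilon|\delta|^{-1}\big(\|W\|_{H'}+\|m\|_\infty\big)+C\bar\epsilon|\delta|^{\nu-1}.$$
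The last term tends to zero uniformly in $|\delta|\ge\epsilon$. So (3.10) holds with $\delta^*=C\epsilon(1+\|W\|_{H'}+\|m\|_\infty)$, which proves the first bound in this range.

*Step 4: the case $\beta\ge1/2$.* If $H>1/2$, apply Step 3 with an exponent $\beta'\in(\beta_H,1/2)$. If $\beta=H=1/2$, apply Step 2 with $\beta'$ close to $1/2$.

If $\beta>1/2=H$, take $g_1=g_2=g$ on the two passages of the fold in (3.7). Then
$$J(\psi)=\int gV_0\,dS_0,\tag{3.13}$$
where $V_0(y)>0$ is the sum of the two speeds of $x^0$ at level $y$. Since $S_0$ is not constant, some smooth $u$ supported inside the common range has $\int u\,dS_0\ne0$. Taking $g$ to be a fine mollification of $u/V_0$ gives $J\ne0$, and Lemma 3.3 applies.

*Step 5: from neighbourhoods to $\mathcal K$.* By (2.3) and compactness, the trajectories of $\mathcal K$ are covered by finitely many balls $\|x-x^j\|_\infty<r_j$ with the following property. A local estimator $\hat\tau_j$ has the required risk for all $p\in\mathcal K$ with $\|x^p-x^j\|_\infty\le3r_j$.

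Use the first $j$ with $\|X-x^j\|_\infty\le2r_j$, and $j=1$ if there is none. On $\Gamma_\epsilon$ such an index exists, and its estimator is valid for the true $p$. The risk is at most the sum of the valid local risks plus $C\epsilon^3$.

It remains to prove the last assertion. By (2.2), the fold of $p_0$ persists on $U_\eta(p_0)$ for small $\eta$. Apply Step 1 with $W\equiv0$ and with an exponent below $1/2$. It shows that the estimator (3.5), computed from the path $x^p$, tends to $\tau$ as $\epsilon\to0$. Hence $x^p$ determines $\tau$ on $U_\eta(p_0)$. ∎

For the lower bound, fix $\tau^*\in(\tau_-,\tau_+)$ and put $l=\tau^*/20$. Let $\varphi^*$ be a smooth function with
$$\varphi^*(t)=t+10l\ \text{ for }t\le-7l,\qquad\varphi^*(t)=-t-3l\ \text{ for }t\ge-6l,$$
and $\varphi^*\ge3l$ in between. Let $S^*$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-l]$ and to $l/(2T)$ on $[l,\infty)$. The triple $p^*=(\varphi^*,S^*,\tau^*)$ has the fold $I_1=[-12l,-8l]$, $I_2=[-5l,-l]$. Thus Theorem 3.1 applies to $U_\eta(p^*)$ for small $\eta$.

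**Theorem 3.2:** Assume $(C_3)$, let $0<\beta\le1$, and let $L$ be sufficiently large. For every $\eta>0$,
$$\liminf_{\epsilon\to0}\ \epsilon^{-2\gamma}\inf_{\hat\tau}\sup_{p\in U_\eta(p^*)}E_p(\hat\tau-\tau)^2>0 .$$

**Proof:** Put $\delta=\epsilon^\gamma$. We construct two triples in $\Sigma$,
$$p=(\varphi,S,\tau^*),\qquad\tilde p=(\varphi,\ S(\cdot-\delta),\ \tau^*+\delta),$$
both converging to $p^*$. The function $S$ will take values in $[0,l/(2T)]$ and will agree with $S^*$ outside $[-3l/2,3l/2]$.

*Step 1: reduction to a Gaussian shift.* If $\epsilon\|W\|_\infty\le l/2$, then under either triple $X_t\in[-4l,-2l]$ for all $t\ge0$. Both trends vanish on this interval, so both drifts are deterministic. The two laws are therefore within $o(1)$ in total variation of two shifts of $\epsilon W$. The difference of the drifts at time $s+\tau^*+\delta$ is
$$R(s)=S(\varphi(s+\delta))-S(\varphi(s)-\delta),$$
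where $\varphi$ is extended by $-3l$ to positive times.

Suppose that $\|R\|_{\mathcal H}\le C\epsilon$. Then the total variation distance between the two laws stays bounded away from one, and Le Cam's two-point bound gives a risk of at least $c\delta^2$. We estimate the norm by interpolation:
$$\|R\|_{\mathcal H}\le C\|R\|_{L^2}^{3/2-H}\big(\|R\|_{L^2}+\|R'\|_{L^2}\big)^{H-1/2}.\tag{3.14}$$

If $\gamma=1$, take $\varphi=\varphi^*$ and $S=S^*$. Then $R$ and $R'$ are $O(\delta)$, which finishes this case. From now on $\beta<\beta_H\le1/2$, and we put
$$a=\delta^\beta,\qquad w=\delta^{(1-\beta)/\beta}.$$
Thus $aw^\beta=\delta$ and $w/\delta\to0$.

*Step 2: the initial function.* Let $(F_u)_{u\in\mathbb R}$ be the flow of the vector field $(\delta/\pi)\sin(\pi y/\delta)$. It fixes the points of $\delta\mathbb Z$. The field changes sign under translation by $\delta$, so
$$F_u(y+\delta)=F_{-u}(y)+\delta.\tag{3.15}$$
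By scaling, $|F_u(y)-y|\le a\delta$, $|F_u'-1|\le Ca$ and $|F_u''|\le Ca/\delta$ for $|u|\le a$.

Take a smooth $\zeta$ supported in $(-3l,3l)$ and equal to $1$ on $[-2l,2l]$. Define
$$\varphi(z-10l)=\varphi^*(z-10l)+\zeta(z)\big(F_{a/2}(z)-z\big).$$
Since $a\delta^{-\beta}=1$, the norm $\|\varphi'\|_\beta$ is bounded.

The function $R$ vanishes on the descending side of $\varphi$, because there $\varphi(s+\delta)=\varphi(s)-\delta$. It also vanishes where both arguments of $S$ lie in the same constant part. So only the times $s=z-10l$ with $|z|\le7l/4$ matter. For these, put $y=F_{a/2}(z)-\delta=F_{-a/2}(z-\delta)$. By (3.15), $F_{a/2}(z+\delta)=F_a(y)+2\delta$. Hence
$$R=S(\Phi(y))-S(y),\qquad\Phi(y)=F_a(y)+2\delta.\tag{3.16}$$

*Step 3: an almost invariant trend.* The function $\lambda(y)=\log|\tan(\pi y/2\delta)|$ has period $2\delta$, and its derivative is the reciprocal of the vector field. Therefore
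$$\lambda(\Phi(y))=\lambda(y)+a,\qquad y\notin\delta\mathbb Z .$$
Let $\lambda_0=\log(\delta/w)$. Let $\chi$ be smooth, equal to the identity on $[-\lambda_0,\lambda_0]$, and constant on each side of $[-\lambda_0-1,\lambda_0+1]$, with $|\chi'|+|\chi''|\le C$. Let $\sigma$ be the continuous staircase with $\sigma(y)=2\delta\min(y/w,1)$ on $[0,2\delta]$ and $\sigma(y+2\delta)=\sigma(y)+2\delta$. Define
$$\Lambda=\sigma-\frac{2\delta}a\,\chi\circ\lambda,\qquad S=S^*\circ\Lambda,$$
where $\Lambda$ is extended continuously to $\delta\mathbb Z$. We have $|\Lambda(y)-y|\le C\delta^{1-\beta}\log(1/\delta)\to0$. Thus $S\to S^*$ uniformly, and $S=S^*$ outside $[-3l/2,3l/2]$.

We check that $\|S\|_\beta$ is bounded. Let $|y-y'|=u\le1$. Since $\delta\le w^\beta$,
$$|\sigma(y)-\sigma(y')|\le C\min(\delta u/w,\ \delta+u)\le Cu^\beta .$$
The function $\chi\circ\lambda$ is periodic, and its derivative is at most $C/\max(w,\operatorname{dist}(y,\delta\mathbb Z))$ in absolute value. Its increment is therefore at most $C\log(1+u/w)\le C(u/w)^\beta$. Since $\delta/(aw^\beta)=1$, we obtain $\|S\|_\beta\le C$. So $p,\tilde p\in U_\eta(p^*)$ for large $L$ and small $\epsilon$.

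*Step 4: the size of $R$.* By construction,
$$\Lambda\circ\Phi-\Lambda=(\sigma\circ F_a-\sigma)+2\delta-\frac{2\delta}a\big[\chi(\lambda+a)-\chi(\lambda)\big].$$
This vanishes at distance more than $Cw$ from $\delta\mathbb Z$. Everywhere, it is $O(\delta)$ and its derivative is $O(\delta/w)$. Also $|\Lambda'|\le C\delta/(aw)\le C/w$.

By (3.16) and the smoothness of $S^*$, it follows that $|R|\le C\delta$ and $|R'|\le C\delta/w$. Moreover $R$ is supported on a set of measure at most $Cw/\delta$. Hence
$$\|R\|_{L^2}\le C(\delta w)^{1/2},\qquad\|R'\|_{L^2}\le C(\delta w)^{1/2}/w.$$
Now (3.14) gives $\|R\|_{\mathcal H}\le C\delta^{1/2}w^{1-H}=C\delta^{1/\gamma_0}=C\epsilon$. ∎

We turn to the trend. Put
$$\gamma_S=\frac\beta{\beta+1-H}\ \text{ if }\beta\ge H,\qquad\gamma_S=\beta\gamma\ \text{ if }\beta<H .$$
Thus $\gamma_S$ is the smaller of $\beta/(\beta+1-H)$ and $\beta\gamma$.

**Theorem 3.3:** Assume $(C_1)$–$(C_3)$. Let $y$ be a level such that $x^p-y$ takes both signs on $(-\tau,T-\tau)$ for every $p\in\mathcal K$.

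(i) There is an estimator with
$$\sup_{p\in\mathcal K}E_p(\hat S(y)-S(y))^2\le C\big(\epsilon^2\log(1/\epsilon)\big)^{\gamma_S}.$$
When $\beta=H=1/2$, the exponent $\gamma_S$ is to be replaced by any smaller number.

(ii) For $\mathcal K=U_\eta(p^*)$, $y=-7l$ and large $L$, every estimator has maximal risk at least $c\,\epsilon^{2\gamma_S}$.

If $\tau$ is known, both statements hold with $\beta/(\beta+1-H)$ in place of $\gamma_S$.

**Proof:** (i) Let $\hat\tau$ be the estimator of Theorem 3.1, projected on $[\tau_-,\tau_+]$. Let $\hat t$ be the first time after $-\hat\tau$ at which $X=y$. With $b=\bar\epsilon^{1/(\beta+1-H)}$, put
$$\hat S(y)=\big(X_{\hat t+\hat\tau+b}-X_{\hat t+\hat\tau}\big)/b,$$
truncated to $[-L,L]$ and set to zero if undefined. This is a hitting-time kernel estimator of the type used by Prakasa Rao (2021), with an estimated delay.

By compactness there is a $c>0$ such that, for every $p\in\mathcal K$, the function $x^p-y$ takes values above $c$ and below $-c$ on $[-\tau+c,T-\tau-c]$. The estimator is therefore well defined on $\Gamma_\epsilon\cap\{|\hat\tau-\tau|\le c/2\}$. On this event, (3.1) and (3.2) give
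$$|\hat S(y)-S(y)|\le C\big(|\hat\tau-\tau|+b\big)^\beta+C\bar\epsilon\,b^{H-1}.$$
The complement has probability at most $\epsilon^3+CE_p|\hat\tau-\tau|^{2\beta}$. Jensen's inequality and Theorem 3.1 complete the proof of (i). For a known delay, take $\hat\tau=\tau$.

(ii) The level $y=-7l$ is crossed only once, by the initial function and at unit speed. The Gaussian reduction in Theorem 3.2 still applies after small changes of the trend near $y$.

First keep the delay fixed and add $b^\beta G((\cdot-y)/b)$ to $S^*$, where now $b=\epsilon^{1/(\beta+1-H)}$. By (3.14), the drift changes by at most $Cb^{\beta+1-H}=C\epsilon$ in $\mathcal H$. This gives the lower bound $cb^{2\beta}$, even for a known delay.

Next take the pair $p,\tilde p$ of Theorem 3.2, and let $k(u)=(\delta-|u-y|)_+^\beta$. Add $k$ to the trend of $p$ and $k(\cdot+\delta)$ to the trend of $\tilde p$. At this crossing $\varphi(s+\delta)=\varphi(s)+\delta$, so $R$ does not change. The two trends now differ at $y$ by $\delta^\beta=\epsilon^{\beta\gamma}$. This gives the lower bound $c\,\epsilon^{2\beta\gamma}$. ∎

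Finally we determine the exact risk for a constant initial function. From here on $H\in(0,1)$ is arbitrary. Let $\Sigma_0$ consist of the triples in $\Sigma$ with $\varphi\equiv x_0$. Call $p\in\Sigma_0$ **regular** if $S$ is of class $C^2$ with isolated zeros, $S(x_0)\ne0$, $\|S\|_\beta<L$ and $\tau_-<\tau<\tau_+$.

Following the usual projection principle of semiparametric theory (Bickel et al. (1993)), define
$$\mathcal I(p)=\inf_{u\in C_c^\infty(\mathbb R)}\big\|S'(x_{\cdot-\tau})\,\dot x_{\cdot-\tau}-u(x_{\cdot-\tau})\big\|_{\mathcal H}^2.\tag{3.17}$$

**Lemma 3.4:** For regular $p$, $\ \mathcal I(p)=\sup J(\psi)^2/|\psi|_H^2$, where the supremum is over the nonzero instruments of $p$.

**Proof:** Shift time so that $\mathcal H$ is a space on $(-\tau,T-\tau)$. Let $\mathcal N$ be the closure in $\mathcal H$ of $\{u\circ x:u\in C_c^\infty\}$. An instrument $\psi$ is a linear functional on $\mathcal H$ of norm $|\psi|_H$. It vanishes on $\mathcal N$ and takes the value $J(\psi)$ at $S'(x)\dot x$. By duality, it suffices to show that every $f\in\mathcal H$ annihilated by all instruments lies in $\mathcal N$.

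We have $\dot x=S(x_0)\ne0$ on $(0,\tau]$, and $S$ has isolated zeros. Induction over the delay intervals shows that $\dot x$ has finitely many zeros in $(0,T]$. Let $\mathcal E$ be the finite set consisting of the corresponding values of $x$, together with $x_0$ and $x_{T-\tau}$. Then $x_t\in\mathcal E$ for only finitely many $t\ge0$.

Choose smooth functions $\chi_n$ with values in $[0,1]$ and uniformly bounded variation. Let them vanish near $\mathcal E$ and equal $1$ at distance at least $1/n$ from it. Since $x$ is piecewise monotone, (b) shows that the functions $\chi_n\circ x$ are uniformly bounded multipliers on $\mathcal H$. They converge strongly to multiplication by $1_{(0,T-\tau)}$, as one checks on the dense set in (b).

Consider a component of $x([0,T-\tau])\setminus\mathcal E$. The times at which $x$ lies in this component and in the support of $\chi_n$ are covered by the interiors of finitely many passages $I_j$. On each of them, $x$ is a diffeomorphism with Lipschitz derivative, so it preserves $\mathcal W^{H-1/2}$. Testing $f$ against instruments with two terms shows that the distributions $f\circ(x|_{I_j})^{-1}$ agree on their common domain.

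Hence $\chi_n(x)f=u_n\circ x$, where $u_n\in\mathcal W^{H-1/2}$ has compact support disjoint from $\mathcal E$. Mollifying $u_n$ shows that $\chi_n(x)f\in\mathcal N$. In the limit, $f1_{(0,T-\tau)}\in\mathcal N$.

The same conclusion for the constant function $1\in\mathcal N$ shows that $1_{(-\tau,0)}\in\mathcal N$. The instruments $\psi^0$ force $f$ to be constant on $(-\tau,0)$. Thus $f\in\mathcal N$. ∎

**Theorem 3.4:** Let $0<H<1$ and $\max(1/2,1-H)<\beta\le1$.

(i) For regular $p$, we have $\mathcal I(p)>0$ if and only if there are $0\le s<t\le T-\tau$ with $x_s=x_t$ and $S'(x_s)\ne0$.

(ii) For regular $p_0$, with the convention $1/0=\infty$,
$$\lim_{\eta\to0}\liminf_{\epsilon\to0}\ \inf_{\hat\tau}\sup_{p\in\Sigma_0\cap U_\eta(p_0)}\epsilon^{-2}E_p(\hat\tau-\tau)^2=\frac1{\mathcal I(p_0)} .$$
The same holds with $\limsup$ in place of $\liminf$.

(iii) For every closed $\mathcal K\subset\Sigma_0$ there is a single estimator such that, at every regular $p_0$ identifiable in $\mathcal K$,
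$$\lim_{\eta\to0}\limsup_{\epsilon\to0}\sup_{p\in\mathcal K\cap U_\eta(p_0)}\epsilon^{-2}E_p(\hat\tau-\tau)^2\le\frac1{\mathcal I(p_0)} .$$

**Proof:** (i) Suppose that such $s,t$ exist. The path is piecewise strictly monotone on $[s,t]$. So some interval of levels near $x_s$, on which $S'\ne0$, is covered by passages of both signs. For a nonzero $g\ge0$ supported there, (3.13) gives $J(\psi)\ne0$.

Conversely, any instrument satisfies
$$J(\psi)=\int S'(y)\sum_j(\operatorname{sgn}I_j)\,g_j(y)\,v_j(y)\,dy,$$
where $v_j(y)$ is the velocity of $x$ at level $y$ on $I_j$. Suppose that no level with $S'\ne0$ is visited twice. At such a level all the velocities $v_j(y)$ that occur are equal, so the sum vanishes by (3.7). Lemma 3.4 now gives (i).

(ii) The upper bound follows from Lemmas 3.3 and 3.4. For the lower bound, write $p_0=(x_0,S,\tau)$ and fix $u\in C_c^\infty$. Consider the family $(x_0,S+\vartheta u,\tau+\vartheta)$, which lies in $\Sigma_0$ for small $\vartheta$. For $\vartheta=\epsilon z$ with $z$ fixed, the change of drift divided by $\epsilon$ is
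$$\Delta_\epsilon(t)=\bar S'_t\,\frac{X_{t-\tau-\epsilon z}-X_{t-\tau}}\epsilon+z\,u(X_{t-\tau-\epsilon z}).$$
Here $\bar S'_t$ is the mean of $S'$ between the two values of $X$.

Choose $\alpha$ and $H'$ with $\max(0,H-1/2)<\alpha<H'<\min(H,1/2)$. Under either law, $\Delta_\epsilon$ is $H'$-Hölder and so lies in $\mathcal H$. Under $p_0$, for almost every path of $W$, the functions $\bar S'$ and $u(X)$ are bounded in $\|\cdot\|_{H'}$ as $\epsilon\to0$.

The difference quotient is a sum of two terms. The first is $W_{t-\tau-\epsilon z}-W_{t-\tau}$, which is bounded in $\|\cdot\|_{H'}$ and tends to zero uniformly. The second is $-z$ times a translated moving average of $1_{\{t>0\}}S(X_{t-\tau})$, which is bounded in $\mathcal W^\alpha$. Functions that are $H'$-Hölder are multipliers on $\mathcal W^\alpha$. Thus $\Delta_\epsilon$ is bounded in $\mathcal W^\alpha$ and converges in $L^2$. By interpolation, almost surely,
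$$\Delta_\epsilon\to-zf_u\ \text{ in }\mathcal H,\qquad f_u=S'(x_{\cdot-\tau})\dot x_{\cdot-\tau}-u(x_{\cdot-\tau}).$$

By (c), the log-likelihood ratio converges in probability to
$$-z\int\mathcal Tf_u\,dB-\tfrac12z^2\|f_u\|_{\mathcal H}^2.$$
If $f_u\neq0$, the family is therefore locally asymptotically normal with information $\|f_u\|_{\mathcal H}^2$. By Hájek's theorem, the local asymptotic minimax quadratic risk of such a family is at least the reciprocal of its information (Ibragimov and Khasminskii (1981), Theorem II.12.1). The infimum in (3.17) is unchanged if we require $f_u\neq0$. Optimizing over $u$ proves (ii).

(iii) Let $p_0$ be regular and identifiable in $\mathcal K$, and let $R>1/\mathcal I(p_0)$ be rational. Lemmas 3.3 and 3.4, together with (2.3), give an estimator and a radius $r$ with the following property. For small $\epsilon$, its normalized risk is below $R$ on $\{p\in\mathcal K:\|x^p-x^0\|_\infty\le4r\}$.

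For each $R$, countably many of the open balls of radius $r$ cover all such $x^0$, by separability. List the chosen objects, for all $R$, as $(x^j,r_j,R_j,\hat\tau_j)$, $j\ge1$.

Fix $n$. For a path $z$ and $\xi\in[2,3]$, call $j\le n$ eligible if $\|z-x^j\|_\infty<\xi r_j$. Let $j(z,\xi)$ be the first eligible index with the least $R_j$, or $1$ if there is none. Define
$$\hat\tau^{(n)}=\int_2^3\hat\tau_{j(X,\xi)}\,d\xi .$$

Let $i\le n$, and let $p\in\mathcal K$ satisfy $\|x^p-x^i\|_\infty<r_i$. For small $\epsilon$, the following hold on $\Gamma_\epsilon$.

- The index $i$ is eligible for $X$.
- Every index $j$ eligible for $X$ satisfies $\|x^p-x^j\|_\infty\le4r_j$.
- We have $j(X,\xi)=j(x^p,\xi)$ outside a non-random set of $\xi$ of measure $O(\omega_\epsilon)$.

The index $j(x^p,\xi)$ is non-random and has $R_j\le R_i$. By Minkowski's inequality, the normalized risk of $\hat\tau^{(n)}$ is at most $R_i+o(1)$, uniformly in these $p$ and in $i\le n$.

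Choose $\epsilon_n\downarrow0$ such that this $o(1)$ is at most $1/n$ for $\epsilon\le\epsilon_n$. Use $\hat\tau^{(n)}$ when $\epsilon_{n+1}<\epsilon\le\epsilon_n$. Since $R$ can be taken arbitrarily close to $1/\mathcal I(p_0)$, this estimator satisfies (iii). ∎

## 4 Comments

**Remarks 4.1:** For $H=1/2$ we have $\mathcal H=L^2$, and the projection in (3.17) can be computed level by level. Let $\ell(y)=\sum1/|\dot x_t|$, where the sum is over the times $t\in(0,T-\tau)$ with $x_t=y$. The signs of the crossings of $y$ add up to $\pm1$ if $y$ lies between $x_0$ and $x_{T-\tau}$, and to zero otherwise. This gives
$$\mathcal I(p)=\int_0^{T-\tau}S'(x_t)^2\,\dot x_t^2\,dt-\Big|\int_{x_0}^{x_{T-\tau}}\frac{S'(y)^2}{\ell(y)}\,dy\Big| .$$
The first term is the Fisher information for a known trend (Kutoyants (2021)). The second is the exact cost of not knowing the trend. For a monotone path it cancels the first term. If $x_{T-\tau}=x_0$, the cost is zero.

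**Remarks 4.2:** A positive trend, as assumed by Prakasa Rao (2021), makes $x$ increasing. By Theorem 3.4, the rate $\epsilon$ is then unattainable at regular points, in the local minimax sense.

Negative feedback behaves differently. Let $p$ be regular, let $S$ be strictly monotone on the range of $x$, and suppose that $x$ first turns at a time $t_1<T-\tau$. Then $p$ is identifiable in all of $\Sigma_0$.

To see this, let $(\tilde S,\tilde\tau)$ give the same trajectory. The velocity is constant on $(0,\tilde\tau]$, which forces $d=\tau-\tilde\tau\ge0$. Also $\tilde S(x_t)=S(x_{t-d})$. If $d>0$, then $0<t_1-d<t_1$, so the right side is strictly monotone near $t_1$. The left side repeats its values there, which is a contradiction.

For example, let $S(y)=-by$ on the range of $x$, with $b>0$ and $x_0\neq0$. The solution is strictly monotone if $b\tau\le1/e$ and oscillates if $b\tau>1/e$ (Győri and Ladas (1991)). In the first case $\mathcal I=0$ for every $T$. In the second case $\mathcal I>0$ for large $T$, and Theorem 3.4(iii) gives an efficient estimator with $\mathcal K=\Sigma_0$. So for every $H$, the classical oscillation threshold is also the threshold for estimating the delay at the parametric rate.

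**Remarks 4.3:** Several questions remain open. For $\beta<\beta_H$, the bounds of Theorems 3.1 and 3.2 differ by a power of a logarithm. The upper bounds cover constant initial functions, but the lower bound uses a non-constant one that depends on $\epsilon$. We do not know whether the exponent $\gamma_0$ is still optimal below $\beta_H$ when the initial function is constant. For $H<1/2$, we have treated only $\beta>1-H$.
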